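# A Short Proof of the $F$-Bound in Direct Effect Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct effect analysis, introduced by Durand, Varando and Camps-Valls, learns a projection of a multivariate response by maximising a conditional independence statistic. Its main guarantee bounds the null distribution of the maximum by an $F$-distribution. We prove this guarantee with one application of the Cauchy–Schwarz inequality and the definition of the $\chi^2$ distribution. No eigenproblem is solved, no matrix is inverted, and no Wishart theory is used. The originally stated degrees of freedom are incorrect for a multivariate response, so we prove the corrected statement and give a counterexample to the original. We also prove the accompanying optimality guarantees. Finally, we obtain a sharp bound for the detection statistic, which determines when the original calibration remains valid for all designs.

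## 1 Introduction

A treatment may act on hundreds of response coordinates, while its effect is best seen in one linear combination of them. Durand, Varando and Camps-Valls (2025), henceforth DVC, learn this combination by maximising the gain in fit obtained when the treatment is added to a regression on the other causes.

Their abstract announces two guarantees. The first is an $F$-bound on the maximised statistic under conditional independence (DVC, Props. 4.6 and 4.7). The second is that the learned direction maximises the signal-to-noise ratio (SNR) and the Fisher information (DVC, Props. 4.1 and 4.4, Cor. 4.5). We regard the first as the main theorem, since it must account for a direction chosen from the data. DVC sketch its proof and refer to the literature on Roy's largest root.

We give a complete proof in two steps. The maximised statistic is the squared cotangent of the angle between the residual treatment and the span of the residual responses. Conditionally on the responses and covariates, this span is fixed and the residual treatment is a spherical Gaussian vector. The statistic is therefore a ratio of independent $\chi^2$ variables.

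The proof also shows that the denominator degrees of freedom in DVC must be lowered by $d-1$, where $d$ is the dimension of the response. Without this correction, the type I error can tend to one. Our numbering and comments refer to the arXiv text of March 2025, and not to the proceedings version or the software.

## 2 Preliminary

The treatment $X\in\mathbb R^p$, response $Y\in\mathbb R^d$ and conditioning variables $Z\in\mathbb R^r$ have a joint density, as in DVC. The null hypothesis is $H_0: X\perp\!\!\!\perp Y\mid Z$. An i.i.d. sample of size $n$ is stored in the rows of $\mathbf X,\mathbf Y,\mathbf Z$.

We write $Q_{j,k}$ for a ratio $\chi^2_j/\chi^2_k$ of independent variables, so that $(k/j)Q_{j,k}\sim F(j,k)$ by definition. A *standard Gaussian vector* of a subspace has independent $\mathcal N(0,1)$ coordinates in any orthonormal basis of that subspace.

### 2.1 Introductory example

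Take $p=d=1$ and regress the intercept and $\mathbf Z$ out of $\mathbf X$ and $\mathbf Y$. The two residual vectors lie in a space of dimension $m=n-r-1$ and meet at some angle $\theta$. Adding the treatment to the regression explains a fraction $\cos^2\theta$ of the residual sum of squares and leaves a fraction $\sin^2\theta$. The nested-model statistic is thus $\cot^2\theta$. This is symmetric in the two vectors, so we may hold either one fixed when computing its law.

For $d=2$, the combinations of the residual responses fill a plane, and maximising selects the line in that plane closest to the residual treatment. The treatment has two coordinates in the plane and $m-2$ outside it. Each extra response moves one degree of freedom from the denominator to the numerator.

### 2.2 Related work

The ingredients of our proof are classical. We describe the closest arguments and the steps we remove from them.

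**Largest roots and Hotelling's statistic:** For a scalar treatment, Roy's root is a multiple of the $T^2$ statistic of Hotelling (1931), so the exact law in Prop. 4.2 is classical. The textbook route solves a rank-one eigenproblem and then analyses a quadratic form in an inverse Wishart matrix (Anderson, 2003, Ch. 5 and 8). Our main proof needs neither step. For the additional Prop. 4.4, we adapt the random rotation used in that literature (Wijsman, 1957).

**Geometric proofs:** Reading $T^2$ as an angle also goes back to Hotelling. The shortest earlier route we know converts the inverse quadratic form into a projection by the Sherman–Morrison formula, as in Li, Pan and Zhou (2026, Sec. 2.4.1). It then exchanges a random subspace for a random vector, as in Zhang et al. (2026, Thm. 1.3 and Cor. A.1). We identify the angle *before* maximising, which removes both the eigenproblem and the inversion formula. In a linear Gaussian model, conditioning on the response removes the exchange as well. We use, and prove, the exchange only to cover non-Gaussian treatments.

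**Reverse regression:** The closest idea to ours is the symmetry between responses and predictors, explained geometrically by Langsrud (2004) and used for Pillai's trace by Shen, Ning and Pawitan (2015). Athey, Nareklishvili and Spiess (2026) use reverse prediction to test conditional independence. Our proof is a direct use of this symmetry on the objective of DVC.

**Signal detection:** The direction of largest SNR is the classical matched filter, called the optimal fingerprint in climate science (Hasselmann, 1993). Our proofs of Props. 4.1 and 4.3 follow the ideas of DVC, with one constant corrected and the details supplied. The simplification we claim concerns Prop. 4.2.

## 3 Learning Framework

### 3.1 Maximisation of a conditional independence statistic

For $\mathbf w\ne0$, let $R^2_{\rm full}$, $R^2_{\rm res}$ and $R^2_{\rm noise}$ be the respective variances of
$$
\mathbf w^\top(Y-\mathbb E[Y\mid X,Z]),\qquad
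\mathbf w^\top(Y-\mathbb E[Y\mid Z]),\qquad
\mathbf w^\top(Y-\mathbb E[Y\mid X,Z=0]).
$$
The objectives are
$$
T_F(\mathbf w)=\frac{R^2_{\rm res}-R^2_{\rm full}}{R^2_{\rm full}},
\qquad
T_D(\mathbf w)=\frac{R^2_{\rm res}-R^2_{\rm full}}{R^2_{\rm noise}}.
$$
DVC describe $R^2_{\rm noise}$ as a variance and estimate it by a sample covariance, but display it as a raw second moment. Sec. A.2 shows that the variance is the reading required.

### 3.2 Empirical estimators

For testing we take $p=1$, as DVC do, and fit both regressions by least squares with an intercept. Let $\hat R^2_{\rm res}$ and $\hat R^2_{\rm full}$ be the residual sums of squares of $\mathbf Y\mathbf w$ on $[\mathbf 1,\mathbf Z]$ and on $[\mathbf 1,\mathbf Z,\mathbf X]$. If $\hat\beta$ is the coefficient of $\mathbf X$ in the second fit, then $\hat R^2_{\rm noise}$ is the centred sum of squares of $\mathbf Y\mathbf w-\hat\beta\mathbf X$.

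These quantities define $\hat T_F$ and $\hat T_D$. The leading generalised eigenvalues of DVC are the maxima
$$
\lambda_F=\max_{\mathbf w\neq0}\hat T_F(\mathbf w),\qquad
\lambda_D=\max_{\mathbf w\neq0}\hat T_D(\mathbf w).
$$
We assume $n\ge r+d+2$, since otherwise $\hat R^2_{\rm full}$ vanishes for some $\mathbf w\neq 0$. The joint density then ensures that $[\mathbf 1,\mathbf Z,\mathbf X,\mathbf Y]$ has full column rank almost surely.

## 4 Theoretical guarantees

The structural causal model (SCM) of DVC is
$$
Y:=\mathbf b\,\phi(X)+\psi(Z)+N_y, \tag{1}
$$
where $\phi$ is scalar and $N_y\sim\mathcal N(0,\boldsymbol\Sigma)$ is independent of $(X,Z)$. All terms are square integrable, and $\boldsymbol\Sigma$ is positive definite because there is a joint density. The proofs are in Sec. B.

### 4.1 Causal effect representation

Following DVC, put $N=\psi(Z)+N_y$, with covariance $\boldsymbol\Sigma_N$, and $Y^x=\mathbf b\phi(x)+N$. The SNR of $\mathbf w^\top Y^x$ is
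$$
\gamma^2(\mathbf w)=\phi(x)^2\rho(\mathbf w),\qquad
\rho(\mathbf w)=\frac{(\mathbf w^\top\mathbf b)^2}{\mathbf w^\top\boldsymbol\Sigma_N\mathbf w}.
$$
Let $I_{\mathbf w}(x)$ be its Fisher information about $x$, and let $\kappa=\mathbb E\operatorname{Var}(\phi(X)\mid Z)$.

**Proposition 4.1 (Optimality).** *Under (1), $T_D=\kappa\rho$. If $\phi(x)=\mathbf v^\top x$ and $N$ is Gaussian, then also $I_{\mathbf w}(x)=\rho(\mathbf w)\mathbf v\mathbf v^\top$. Hence, unless $T_D$ vanishes identically, its maximiser $\mathbf w_D\propto\boldsymbol\Sigma_N^{-1}\mathbf b$ maximises the SNR and, in this linear Gaussian case, the Fisher information.*

Information matrices are compared in the positive semidefinite order. If $T_D\equiv0$, it selects no direction. Gaussianity is also assumed in DVC's proof of the Fisher identity, and Sec. A.2 shows that it cannot be dropped.

### 4.2 Testing for a direct effect

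Consider the following conditions.

- **(X)** Given $Z$, the treatment is Gaussian with affine mean and constant variance $\sigma^2$.
- **(Y)** Given $Z$, the response has law $\mathcal N(\mathbf c+\mathbf C^\top Z,\boldsymbol\Sigma)$.

DVC assume linear assignments and Gaussian noise. The variables are then jointly Gaussian and both conditions hold, whether $Z$ is a confounder, a mediator or both. If their assumption is imposed on (1) alone, $H_0$ forces the coefficient of $X$ to vanish, and (Y) holds. The next result covers both readings.

**Proposition 4.2 (Null law of $\lambda_F$).** *Under $H_0$ and either (X) or (Y),*
$$
\frac{n-r-d-1}{d}\,\lambda_F\sim F(d,\;n-r-d-1).
$$

**Proposition 4.3 ($F$-bound for $\lambda_D$).** *For every sample of full rank, $\lambda_D\le\lambda_F$. Under the assumptions of Prop. 4.2, it follows that for all $t$,*
$$
\Pr(\lambda_D\ge t)\le\Pr(\lambda_F\ge t)=\Pr(Q_{d,\,n-r-d-1}\ge t).
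$$

These two propositions form the main theorem. Under (X), they require neither linearity nor Gaussianity of the response.

DVC also ask for a better approximation to the law of $\lambda_D$. The following result, which the main proof does not use, recovers all $r$ degrees of freedom spent on $Z$.

**Proposition 4.4 (Sharp bound for $\lambda_D$).** *Fix a design $[\mathbf 1,\mathbf Z,\mathbf X]$ of full column rank, and let the rows of $\mathbf Y$ be independent with the laws in (Y). For all $t>0$,*
$$
\Pr(\lambda_D\ge t)\le\Pr(Q_{d,\,n-d-1}\ge t).
$$
*Equality holds if $\mathbf C=0$ and the centred treatment is orthogonal to the columns of $\mathbf Z$.*

Averaging gives the same bound for random designs under $H_0$ and (Y). DVC calibrate their test with $Q_{d,n-r-2}$, and $\Pr(Q_{d,k}\ge t)$ strictly decreases in $k$. Their calibration of $\lambda_D$ is therefore valid for all fixed designs and coefficients **if and only if $d\le r+1$**.

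## 5 Conclusion

The $F$-bound of direct effect analysis follows from splitting one Gaussian vector along a subspace and its orthogonal complement. The dimensions of the two parts are the degrees of freedom, which corrects the original count. For the detection statistic, $F(d,n-d-1)$ gives the best bound that is uniform over fixed designs and coefficients. Like DVC, we have treated testing only for a scalar treatment. We have not revisited their results on growing SNR or on convergence rates.

# Supplementary Material

## A Further methodological details

This section justifies the differences between our statements and those of DVC. The proofs in Sec. B do not depend on it.

### A.1 Degrees of freedom

Put $k=n-r-2$. Prop. 4.6 of DVC reads $(d/k)\lambda_F\sim F(k,d)$. This appears to be a transposition, since the test they then describe uses $(k/d)\lambda_F\sim F(d,k)$. The two versions give $\lambda_F$ the laws of $Q_{k,d}$ and $Q_{d,k}$. The true law is that of $Q_{d,k-d+1}$, so for $d>1$ neither version is correct.

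For an example, let all coordinates of $X,Y,Z$ be independent standard Gaussians. Fix $r$ and let $n\to\infty$ with $d/n\to\tau\in(0,1)$. By the law of large numbers, each fixed quantile of $Q_{d,k}$ tends to $\tau$, while $\lambda_F\to\tau/(1-\tau)>\tau$ in probability. The type I error thus tends to one.

The same happens for $\lambda_D$. In the notation of Sec. B.3, $\lambda_D=\|\mathbf h\|^2/D$, where $D$ is conditionally a noncentral $\chi^2_{n-d-1}$ variable. In this example its noncentrality is at most $\|\mathbf a\|^2\|\mathbf h\|^2$. This product is bounded in probability, because $\|\mathbf a\|^2\sim Q_{r,n-r-1}$ and $\|\mathbf h\|^2\sim\chi^2_d$. Hence $D/n\to1-\tau$ and $\lambda_D\to\tau/(1-\tau)$ in probability.

### A.2 The noise term

In both examples below, $X$ and $Z$ are independent standard Gaussian scalars, $\phi(x)=x$ and $\boldsymbol\Sigma=\mathbf I_2$.

**Centring.** The variance and raw-moment readings of $R^2_{\rm noise}$ agree when $\mathbb E\psi(Z)=\psi(0)$. Otherwise the raw moment can select the wrong direction. Take $\mathbf b=(1,0)^\top$ and $\psi(z)=(z^2,z^2)^\top$. The noise covariance is $\mathbf I+2\mathbf 1\mathbf 1^\top$, so the optimal direction is $(3,-2)$. The raw moment is $\mathbf I+3\mathbf 1\mathbf 1^\top$, which selects $(4,-3)$.

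**Gaussianity.** Take $\mathbf b=(1,1)^\top$ and $\psi(z)=(0,c\operatorname{sign}z)^\top$, and let $c\to\infty$. Then $\mathbf w_D\propto(1,\varepsilon)$ with $\varepsilon=1/(1+c^2)$. Adding independent noise cannot increase Fisher information, so
$$
I_{\mathbf w_D}\le\frac{(1+\varepsilon)^2}{1+\varepsilon^2}\to1.
$$
For $\mathbf w=(1,1)$, the projected noise is $\eta=c\operatorname{sign}Z+g$ with $g\sim\mathcal N(0,2)$. The score is $\eta-c\tanh(c\eta/2)$, which tends to $g$ in mean square. Thus $I_{\mathbf w}\to2$, and $\mathbf w_D$ does not maximise the Fisher information for large $c$.

## B Proofs

### B.1 Signal-to-noise ratio and Fisher information

**Proof of Proposition 4.1.** Under (1), the three residual vectors of Sec. 3.1 are
$$
N_y,\qquad N_y+\mathbf b\big(\phi(X)-\mathbb E[\phi(X)\mid Z]\big),\qquad N-\psi(0).
$$
Since $N_y$ is independent of $(X,Z)$, we have $R^2_{\rm res}-R^2_{\rm full}=\kappa(\mathbf w^\top\mathbf b)^2$. Also $R^2_{\rm noise}=\mathbf w^\top\boldsymbol\Sigma_N\mathbf w$, so $T_D=\kappa\rho$.

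In the linear Gaussian case, the score of $\mathbf w^\top Y^x$ is
$$
\frac{(\mathbf w^\top\mathbf b)\;\mathbf w^\top(N-\mathbb EN)}{\mathbf w^\top\boldsymbol\Sigma_N\mathbf w}\,\mathbf v,
$$
whose second moment is $\rho(\mathbf w)\mathbf v\mathbf v^\top$.

Finally, Cauchy–Schwarz gives $\rho(\mathbf w)\le\mathbf b^\top\boldsymbol\Sigma_N^{-1}\mathbf b$. For $\mathbf b\neq0$, equality holds exactly when $\mathbf w\propto\boldsymbol\Sigma_N^{-1}\mathbf b$. ∎

### B.2 The main theorem

**Proof of Proposition 4.2.** Let $\Pi$ be the orthogonal projection onto $L=\operatorname{col}[\mathbf 1,\mathbf Z]^\perp$, which has dimension $m=n-r-1$. Put $\mathbf u=\Pi\mathbf X$, and let $P$ be the orthogonal projection onto $V=\operatorname{col}(\Pi\mathbf Y)\subset L$. By full rank, $\dim V=d$ and $\mathbf u\notin V$.

*Step 1: the maximum.* The restricted residual of $\mathbf Y\mathbf w$ is $\mathbf y=\Pi\mathbf Y\mathbf w$, and the full residual is the component of $\mathbf y$ orthogonal to $\mathbf u$. Hence $\hat T_F(\mathbf w)=\cot^2\theta$, where $\theta$ is the angle between $\mathbf u$ and $\mathbf y$. As $\mathbf w$ varies, $\mathbf y$ ranges over $V\setminus\{0\}$, and
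$$
|\mathbf u^\top\mathbf y|=|(P\mathbf u)^\top\mathbf y|\le\|P\mathbf u\|\,\|\mathbf y\|.
$$
Equality holds at $\mathbf y=P\mathbf u$, or at every $\mathbf y$ if $P\mathbf u=0$. The largest value of $\cos^2\theta$ is therefore $\|P\mathbf u\|^2/\|\mathbf u\|^2$, and
$$
\lambda_F=\frac{\|P\mathbf u\|^2}{\|\mathbf u-P\mathbf u\|^2}. \tag{2}
$$

*Step 2: the law.* Assume (X) and condition on $(\mathbf Y,\mathbf Z)$, which fixes $V$ and $L$. By $H_0$, the vector $\mathbf X$ is still Gaussian with covariance $\sigma^2\mathbf I$ and mean in $L^\perp$. So $\mathbf u/\sigma$ is a standard Gaussian vector of $L$. In an orthonormal basis of $L$ whose first $d$ vectors span $V$, (2) reads
$$
\lambda_F=\frac{g_1^2+\dots+g_d^2}{g_{d+1}^2+\dots+g_m^2},\qquad g_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$
This is $Q_{d,m-d}$, whatever the value of $(\mathbf Y,\mathbf Z)$. The proof is complete under (X), and in particular for every linear Gaussian SCM.

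*Extension to (Y).* Condition instead on $(\mathbf X,\mathbf Z)$. By $H_0$, we have $\Pi\mathbf Y=\Pi\mathbf G\boldsymbol\Sigma^{1/2}$, where $\mathbf G$ has independent $\mathcal N(0,1)$ entries. Thus $V$ is spanned by $d$ independent standard Gaussian vectors of $L$, and its law is invariant under orthogonal maps of $L$. It follows that (2) has the same law for every fixed nonzero $\mathbf u\in L$. That law is then unchanged if $\mathbf u$ is drawn as a standard Gaussian vector of $L$ independent of $V$, and Step 2 applies. ∎

**Proof of Proposition 4.3.** We have $\hat R^2_{\rm noise}=\|\mathbf Y\mathbf w-\alpha\mathbf 1-\hat\beta\mathbf X\|^2$ for some scalar $\alpha$. This is one of the sums of squares over which the full regression minimises, so $\hat R^2_{\rm noise}\ge\hat R^2_{\rm full}$. The common numerator of $\hat T_D$ and $\hat T_F$ is nonnegative, so $\hat T_D\le\hat T_F$ for every $\mathbf w$. Take maxima and apply Prop. 4.2. ∎

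### B.3 The sharp bound

**Proof of Proposition 4.4.** Replacing $\mathbf Y$ by $\mathbf Y\boldsymbol\Sigma^{-1/2}$ only reparametrises $\mathbf w$, so assume $\boldsymbol\Sigma=\mathbf I$. Choose an orthonormal basis of $\mathbf 1^\perp$ consisting of $r$ vectors spanning the centred columns of $\mathbf Z$, then $\mathbf u/\|\mathbf u\|$, then $n-r-2$ further vectors. In this basis, the centred treatment and response are
$$
\|\mathbf u\|\begin{pmatrix}\mathbf a\\1\\0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\mathbf A\\ \mathbf h^\top\\ \mathbf E\end{pmatrix},
$$
with $\mathbf a\in\mathbb R^r$ fixed. The entries of $\mathbf A,\mathbf h,\mathbf E$ are independent Gaussians of variance one, and those of $\mathbf h$ and $\mathbf E$ have mean zero. Since $\hat\beta=\mathbf h^\top\mathbf w/\|\mathbf u\|$,
$$
\hat T_D(\mathbf w)=\frac{(\mathbf h^\top\mathbf w)^2}{\|\mathbf B\mathbf w\|^2},
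\qquad
\mathbf B=\begin{pmatrix}\mathbf A-\mathbf a\mathbf h^\top\\ \mathbf E\end{pmatrix}\in\mathbb R^{(n-2)\times d}.
$$

Condition on $\mathbf h$ and choose an orthogonal matrix $\mathbf O$ with first column $\mathbf h/\|\mathbf h\|$. The entries of $\mathbf B\mathbf O$ are again independent Gaussians of variance one. Write $\mathbf w=\mathbf O\mathbf s$. The numerator is then $\|\mathbf h\|^2s_1^2$, so in maximising we may scale $s_1$ to one. This gives
$$
\lambda_D=\|\mathbf h\|^2/D,
$$
where $D$ is the squared distance from the first column of $\mathbf B\mathbf O$ to the span of the other $d-1$ columns.

Condition also on those columns, which are almost surely linearly independent. Then $D$ is the squared norm of a Gaussian vector with identity covariance in dimension $(n-2)-(d-1)=n-d-1$. Aligning the first axis with its mean, we can represent $D$ as
$$
(g_1+\mu)^2+g_2^2+\dots+g_{n-d-1}^2.
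$$
Among intervals of a given length, the centred one has the largest standard Gaussian mass. Hence $D$ is conditionally stochastically at least $\chi^2_{n-d-1}$. Averaging over the other columns and over $\mathbf h$, for which $\|\mathbf h\|^2\sim\chi^2_d$, gives the bound.

In the stated equality case, $\mathbf a=0$ and $\mathbb E\mathbf A=0$. Then $\mu=0$ always, and the bound is attained. ∎
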